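# On the Liftability of Unary Evidence in Exact Temporal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In static two-variable models, evidence on unary predicates never prevents lifted inference. In temporal models, the same kind of evidence separates the individuals step by step, and the known completeness results assume that the evidence is liftable. We determine when it is, for evidence and queries on unary and propositional variables. The *pattern* of the evidence records which individuals are observed together, and in which order, after the initial time step. It ignores observed values, exact times, group sizes, and propositional evidence. Its *width* is the rank-width of its incidence graph with the observations joined in a path. For every fixed model in $TFO^2$ or $\mathcal M^{1prv}$, the two classes for which the lifted dynamic junction tree algorithm is known to be complete, bounded width allows exact inference in time polynomial in both the domain size and the number of time steps. This holds even if no two individuals share an observation history. Conversely, for one fixed model with a single logical variable, exact filtering is #W[1]-hard on every recursively enumerable class of patterns of unbounded width. Thus, unless FPT = #W[1], such a class is liftable for all these models if and only if its width is bounded.

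## 1 Introduction

For static lifted inference, the cost of unary evidence is well understood: in two-variable models, it is polynomial. In a temporal model, however, individuals with different observations must be told apart, and the number of observation histories can grow exponentially with time. After logarithmically many steps, every individual may have its own history. The completeness analysis of temporal lifted inference by Gehrke [9] therefore assumes liftable evidence, without characterising it. In this paper, we give a necessary and sufficient condition.

Poole introduces lifted variable elimination [18], and Milch et al. add counting [16]. Van den Broeck [21] and Taghipour et al. [19] prove completeness for the two-variable fragment $FO^2$. Van den Broeck and Davis show that conditioning on unary evidence is tractable in static models, whereas binary evidence is #P-hard [23]. Tractability extends to distinct soft evidence on one unary predicate [3], and to binary evidence of bounded Boolean rank [22] or bounded treewidth [14]. These conditions are sufficient ones, and they concern static models.

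For temporal models, Gehrke et al. propose the lifted dynamic junction tree algorithm (LDJT) [10]. Gehrke proves it complete for the classes $TFO^2$ and $\mathcal M^{1prv}$, and observes that eliminating variables in temporal order can lose lifted solutions [9]. When evidence breaks the symmetries, the established remedy is to merge individuals approximately [11]. Outside lifted inference, treewidth characterises the tractable structures for homomorphism problems of bounded arity [5, 12] and for probabilistic databases [1]. Our theorem follows the format of [5, 12]: it restricts the structure of an instance and leaves its content free.

For evidence and queries on unary and propositional variables, we contribute

1. a width measure for temporal evidence,
2. an exact algorithm that is polynomial in the domain size and the number of time steps, for each fixed model in $TFO^2\cup\mathcal M^{1prv}$ and each fixed width, and
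3. a single model, with one logical variable, for which filtering is #W[1]-hard on every recursively enumerable class of evidence patterns of unbounded width.

The algorithm merges individuals with different histories without error. It also leaves the temporal order and processes several distant time intervals together. The lower bound starts from the grid theorem for vertex-minors [8], which gives linear structure over the two-element field. Counts of individuals are integers, so the main step is to transfer that structure to the rationals.

We first recall the models and rank-width. We then define evidence patterns, give examples, and state the dichotomy. Afterwards, we prove its two directions and compare it with earlier guarantees.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. The *histogram* of a family of elements of a finite set records how often each element occurs. The submatrix of $M$ with rows $A$ and columns $B$ is $M[A,B]$.

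### 2.1 Parameterised Probabilistic Dynamic Models

A *parameterised random variable* (PRV) has a finite range and a list of distinct logical variables. It is *propositional*, *unary*, or *binary* if the list has length zero, one, or two. Each logical variable ranges over one of finitely many disjoint domains, called *sorts*. Their elements are the *individuals*, and $n\ge1$ is the total number of individuals.

A *parfactor* is a table of non-negative rational potentials over a list of PRVs, possibly with constraints $X\ne Y$. It stands for one ground factor per admissible substitution of individuals for its logical variables.

A *parameterised probabilistic dynamic model* (PDM) $G=(G_0,G_\to)$ has parfactors $G_0$ for time step $0$ and a copy pattern $G_\to$ over time steps $t-1$ and $t$. Unrolling it up to time $T$, multiplying all ground factors, and normalising gives its distribution. We consider the two model classes of [9].

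- In $\mathcal M^{1prv}$, every PRV has at most one logical variable.
- In $TFO^2$, every parfactor has at most two logical variables, and no parfactor contains binary PRVs from both time slices.

The model is fixed. The domain sizes and $T$ are inputs, written in unary.

### 2.2 Evidence and Queries

An *evidence parfactor* $(t,A,a,O)$ states that $A_t(i)=a$ for every individual $i\in O$, where $A$ is a unary PRV. *Evidence* consists of

- arbitrary observations of propositional PRVs,
- arbitrary observations of unary PRVs at time $0$, and
- a chronological list of $L$ evidence parfactors with times $t\ge1$ and sets $O_1,\dots,O_L$.

Ties in the list are ordered as in the input. We assume that the evidence has positive probability. A *query* asks for the conditional distribution of a ground instance of a propositional or unary PRV at any time up to $T$. This covers filtering, prediction, and hindsight.

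### 2.3 Rank-Width

Let $\Gamma$ be a graph with vertex set $V$ and adjacency matrix $W$. The *cut-rank* of $U\subseteq V$ is the rank of $W[U,V\setminus U]$ over $\mathbb F_2$. A *rank-decomposition* is a tree with leaf set $V$ whose inner nodes have degree three. Each tree edge splits $V$ in two, and the width of the decomposition is the largest cut-rank of these splits. The *rank-width* of $\Gamma$ is the least width of a decomposition. It is bounded on a class of graphs if and only if clique-width is [17].

If $V$ can be ordered so that every prefix has cut-rank at most $w\ge 1$, then the rank-width is at most $w$. For fixed $w$, a decomposition of width at most $w$ can be found in cubic time whenever one exists [13].

*Local complementation* at a vertex complements the subgraph induced by its neighbours. A *vertex-minor* of $\Gamma$ is an induced subgraph of a graph obtained from $\Gamma$ by local complementations. A *circle graph* is the intersection graph of chords of a circle.

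**Grid theorem** (Geelen, Kwon, McCarty, and Wollan [8, Theorem 1.1]). *For each circle graph $\Omega$, every graph of sufficiently large rank-width has a vertex-minor isomorphic to $\Omega$.*

Finally, counting the $k$-cliques of an $N$-vertex graph is #W[1]-complete [6]. Unless FPT = #W[1], it cannot be done in time $f(k)N^{O(1)}$ with $f$ computable.

## 3 Evidence Patterns and Lifted Solutions

We begin with the structure of evidence, and then look at evidence that separates all individuals and still has small width.

**Definition 1.** The *trace* of an individual $i$ is $\{j\in[L]:i\in O_j\}$. The *pattern* of the evidence is $P=(L,\mathcal S)$, where $\mathcal S$ is the set of traces that occur. The *evidence graph* $\Gamma(P)$ has a vertex for each $j\in[L]$, called a *link*, and a vertex for each trace. Link $j$ is adjacent to link $j+1$ and to every trace that contains $j$. The *width* of $P$ is the rank-width of $\Gamma(P)$.

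**Example 1 (Waves).** The individuals are examined one after another, in $r$ waves and in the same order in each wave. The results are arbitrary, and each examination is one evidence parfactor. Order the vertices by individual, placing each trace directly before its $r$ links. The edges leaving a prefix are at most $r$ path edges within waves, $r-1$ path edges between waves, and $r$ edges at one trace. Hence, the width is less than $3r$.

This order is not temporal. With two waves, consider any cut that has the first wave on one side and the second on the other. It is crossed by $n$ disjoint edges, one at each trace, and by one path edge. Its cut-rank is therefore at least $n-1$. Small width requires processing the waves side by side.

**Example 2 (Onset times).** A Boolean PRV is observed for everyone at every time step, using one evidence parfactor per value. For each individual, it is false before an individual onset time and true from then on. Order the links chronologically, and place each trace directly before the links of its onset time. At any prefix, the traces inside have the same neighbours outside, and the traces outside have the same neighbours inside. At most one path edge crosses. Hence, the width is at most $3$.

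For a PDM $G$ and a class $\mathcal C$ of patterns, let $\mathrm{Inf}(G,\mathcal C)$ be the problem of answering a query exactly, under the promise that the pattern of the evidence is in $\mathcal C$. We call $\mathcal C$ *liftable* if $\mathrm{Inf}(G,\mathcal C)$ is solvable in polynomial time for every $G\in TFO^2\cup\mathcal M^{1prv}$. Note that $\mathcal C$ does not restrict how many individuals share a trace, how far apart the observations are, or which values are observed. Nor does it restrict the initial and the propositional evidence.

**Theorem 1 (Dichotomy).**

1. *Every class of patterns of bounded width is liftable.*
2. *There is a PDM $G^*$, with one logical variable and potentials in $\{0,1,2\}$, such that the following holds for every recursively enumerable class $\mathcal C$ of unbounded width. With an oracle for the filtering queries of $\mathrm{Inf}(G^*,\mathcal C)$, the $k$-cliques of an $N$-vertex graph can be counted in time $f(k)N^{O(1)}$, with $f$ computable.*

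*Consequently, unless FPT = #W[1], a recursively enumerable class of patterns is liftable if and only if its width is bounded.*

## 4 Completeness

We now prove part 1. We first bring models into a normal form, which we use again for part 2.

### 4.1 Counting Chains

**Definition 2.** A *counting chain* over a finite state set $Q$ has individuals $[n]$ with initial states $s_i\in Q$, and links $1,\dots,L$. Link $j$ has a set $O_j\subseteq[n]$ and a table $h_j$. The table assigns a rational number, possibly negative, to each histogram of $n$ elements of $Q\times\{0,1\}\times Q$. The *value* of the chain is

$$
Z=\sum_{x}\ \prod_{j=1}^L h_j(\eta_j(x)).
$$

Here, $x$ ranges over $Q^{[n]\times\{0,\dots,L\}}$ with $x_{i,0}=s_i$, and $\eta_j(x)$ is the histogram of the triples $(x_{i,j-1},[i\in O_j],x_{i,j})$. The pattern of the chain is given by the sets $O_j$, as in Definition 1.

**Lemma 2.** *For every $G\in TFO^2\cup\mathcal M^{1prv}$, there is a finite $Q$ such that each query probability is the quotient of the values of two counting chains over $Q$. These chains can be built in polynomial time. They have the pattern of the evidence, or a single link with an empty set if $L=0$.*

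*Proof.* Suppose first that $G\in TFO^2$. Fix individuals $i\ne i'$ and a time $t$, and consider the ground variables of the forms $R_t(i,i')$ and $R_t(i',i)$. A ground factor containing one of them mentions no third individual, no binary variable of another time step, and only times in $\{t-1,t,t+1\}$. We can therefore sum these variables out, separately for each pair and each time.

For both model classes, every remaining variable now mentions at most one individual, and every factor spans at most three consecutive time steps.

The state of individual $i$ at time $t$ has two parts.

- The static part holds its sort, its evidence at time $0$, and a bit saying whether $i$ occurs in the query.
- The dynamic part holds the values, at times $t-1$ and $t$, of the variables that mention only $i$. It also holds a copy of the propositional variables at these times.

Values at negative times are dummies, and $s_i$ is the state at time $-1$.

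For each $t=0,\dots,T$, create a link with set $\emptyset$ from the states at time $t-1$ to those at time $t$. Its weight is zero unless the static parts are preserved, the values fit the sorts, overlapping values and copies agree, and the initial and propositional evidence hold. Otherwise, its weight is the product of the factors whose latest time is $t$. As sorts are part of the states, this weight is invariant under permuting the individuals. It is thus a function of the histogram, and we tabulate it by evaluating one representative per histogram. For the numerator, we additionally require the query event.

After the link for time $t$, insert one link for each listed evidence parfactor $(t,A,a,O)$. It has set $O$, preserves all states, and requires $A_t(i)=a$ for $i\in O$. The values of the two chains are the unnormalised probabilities of the evidence with and without the query event.

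It remains to remove the links created for time steps. Two consecutive links with sets $O$ and $\emptyset$, in either order, combine into one link with set $O$ by summing over the middle states. To compute this sum, enumerate the histograms that also record the middle state, and weight each with a product of multinomial coefficients. After scaling the potentials to integers, every table entry is a sum of at most $|Q|^{n(T+L+2)}$ products of polynomially many integers of bounded size. All entries therefore have polynomial length. ∎

### 4.2 Folding Time

**Theorem 3.** *Fix $Q$ and $w\ge1$, and let $q=|Q|$. The value of a counting chain over $Q$ whose pattern has width at most $w$ can be computed in polynomial time. The computation has $O(n+L)$ steps, each of which enumerates at most $(n+1)^{8^{w+1}q^{4w+5}}$ histograms.*

*Proof.* In the evidence graph, replace each trace by the individuals that have it. Duplicating a vertex in this way keeps the rank-width at most $w$, as we can replace its leaf by two sibling leaves. Compute a rank-decomposition of width at most $w$, and root it by subdividing an edge. We identify each node with the set $U$ of individuals and links below it.

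*Boundaries.* Link $j$ touches the positions $j-1$ and $j$ of the chain. A position is *interior* to $U$ if two links in $U$ touch it. It belongs to the *boundary* $\partial U$ if exactly one does.

Let $j_1<\dots<j_r$ be the links in $U$ whose successor exists and lies outside $U$. The adjacency submatrix with rows $j_1,\dots,j_r$ and columns $j_1+1,\dots,j_r+1$ is triangular with unit diagonal. Hence $r\le w$. The links in $U$ thus form at most $w+1$ intervals, and $|\partial U|\le2w+2$.

Define $F_U:Q^{[n]\times\partial U}\to\mathbb Q$ as the product of the tables of the links in $U$, summed over all states at interior positions. This function involves all $n$ individuals, and we do not yet impose the initial states. If $U$ has children $U_1$ and $U_2$, then

$$
F_U=F_{U_1}*F_{U_2},
$$

where $*$ multiplies two functions and sums over the states at the positions in $\partial U_1\cap\partial U_2$. Permutations $\sigma$ of the individuals act on these functions, and $\sigma(F*F')=\sigma F*\sigma F'$.

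*Messages.* Define a partition $\pi_U$ of the individuals. Two individuals are in the same class if they have the same initial state, lie on the same side of the cut given by $U$, and have the same neighbours on the other side. A binary matrix of rank at most $w$ has at most $2^w$ distinct rows and at most $2^w$ distinct columns. So there are at most $2^{w+1}$ classes per initial state.

Let $\mathrm{In}_U$ be the group of class-preserving permutations that move only individuals in $U$. Let $\mathrm{Out}_U$ be the group of those that move only individuals outside $U$. The two groups commute. The function $F_U$ is invariant under $\mathrm{Out}_U$, because this group preserves $O_j$ for each link $j\in U$. It need not be invariant under $\mathrm{In}_U$. We define the message of $U$ as the average

$$
\bar F_U=\operatorname*{avg}_{\sigma\in\mathrm{In}_U}\sigma F_U .
$$

It is invariant under both groups, so it depends only on one histogram per class of $\pi_U$.

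*Averaging is exact.* We claim that

$$
\bar F_U=\operatorname*{avg}_{\sigma\in\mathrm{In}_U\times\mathrm{Out}_U}\sigma\bigl(\bar F_{U_1}*\bar F_{U_2}\bigr).\tag{1}
$$

Individuals in $U_1$ with the same neighbours outside $U_1$ have the same neighbours in $U_2$, and the same neighbours outside $U$. Therefore, $\mathrm{In}_{U_1}\subseteq\mathrm{Out}_{U_2}\cap\mathrm{In}_U$, and likewise with the children exchanged.

Let $\sigma_1\in\mathrm{In}_{U_1}$ and $\sigma_2\in\mathrm{In}_{U_2}$. These permutations commute, $\sigma_1$ fixes $F_{U_2}$, and $\sigma_2$ fixes $F_{U_1}$. Hence,

$$
\sigma_1F_{U_1}*\sigma_2F_{U_2}=\sigma_1\sigma_2F_{U_1}*\sigma_1\sigma_2F_{U_2}=\sigma_1\sigma_2F_U .
$$

Since $\sigma_1\sigma_2\in\mathrm{In}_U$, the average of the right-hand side over $\mathrm{In}_U\times\mathrm{Out}_U$ is $\bar F_U$. Averaging over $\sigma_1$ and $\sigma_2$ proves (1).

*Computation.* The message of an individual is the constant $1$. The message of a link is read from its table. At an inner node, (1) says that an entry of $\bar F_U$ is the mean of $\bar F_{U_1}*\bar F_{U_2}$ over all assignments with the given histograms.

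To compute these means, take the common refinement of $\pi_U$, $\pi_{U_1}$, and $\pi_{U_2}$. It has at most $8^{w+1}q$ classes. Enumerate all choices of one histogram over $Q^{\partial U_1\cup\partial U_2}$ per class. Each choice determines an entry of each of the three messages, and the number of assignments realising it is a product of multinomial coefficients. Add this number, times the two entries of the children, to the entry of $\bar F_U$. Finally, divide each entry of $\bar F_U$ by the number of assignments to $[n]\times\partial U$ that it represents.

As $|\partial U_1\cup\partial U_2|\le4w+4$, the number of choices is as stated. If the tables are scaled to integers, then $n!\,\bar F_U$ has integer entries of polynomial length.

At the root $V$, we have $\partial V=\{0,L\}$, and $\mathrm{In}_V$ preserves the initial states $s$. Thus, $Z=\sum_yF_V(s,y)=\sum_y\bar F_V(s,y)$, which is one more sum over histograms. ∎

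Lemma 2 and Theorem 3 prove part 1 of Theorem 1.

## 5 Complexity

We prove part 2 in three steps. First, one PDM evaluates all counting chains over a given state set. Second, a pattern of large width can realise any matrix between two sets of links. Third, counting chains can send numbers through such a matrix. We then combine the steps to count cliques.

### 5.1 One Model for All Counting Chains

**Lemma 4.** *For every finite $Q$, there is a PDM $G_Q$, with one logical variable and potentials in $\{0,1,2\}$, such that the value of any counting chain over $Q$ can be computed in polynomial time from one filtering query to $G_Q$. The evidence of this query has the pattern of the chain.*

*Proof.* *Rewriting the tables.* An evidence parfactor can force a bit $o$ to be $1$ on $O_j$, but it leaves the bit free elsewhere. We recover the indicator $b=[i\in O_j]$ with the weights

$$
\varepsilon(1,1)=\varepsilon(0,0)=1,\qquad\varepsilon(0,1)=-1,\qquad\varepsilon(1,0)=0 .
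$$

Indeed, $\varepsilon(1,b)=[b=1]$ and $\sum_o\varepsilon(o,b)=[b=0]$.

Let $\Theta=(Q\times\{0,1\}\times Q)\times\{0,1\}$, with elements $((x,b,x'),o)$. For a histogram $\eta$ of $n$ elements of $\Theta$, let $h'_j(\eta)$ be the value of $h_j$ on the triples, multiplied by $\varepsilon(o,b)$ for each individual. Extend $h'_j$ by zero to $\{0,\dots,n\}^\Theta$.

The matrix $(2^{\langle d,\eta\rangle})$, indexed by $d,\eta\in\{0,\dots,n\}^\Theta$, is a Kronecker power of an invertible Vandermonde matrix. So we can write $h'_j(\eta)=\sum_dc_d2^{\langle d,\eta\rangle}$ in polynomial time. Clear denominators with a positive integer $\kappa_j$, and expand the coefficients in binary. This expresses $\kappa_jh'_j$ as a sum of polynomially many *terms*

$$
\pm\,2^{e}\,2^{\langle d,\eta\rangle},\tag{2}
$$

with $e\ge0$ polynomially bounded. If some link has no terms, then $Z=0$ and we are done.

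*The model.* There are two unary PRVs: $\mathit{St}(X)$ with range $Q\times\{0,1\}\times Q$, and the Boolean $\mathit{Obs}(X)$. There are two propositional PRVs: a command $\mathit{Cmd}$ and a control $\mathit{Ctl}$. The control is either *off*, or a pair of a mode (*waiting*, *active*, or *done*) and a sign. The model $G_0$ gives weight $1$ to $\mathit{Ctl}_0\in\{\textit{off},(\textit{done},+)\}$ and weight $0$ to all other controls.

One inter-slice parfactor updates the control, given $\mathit{Cmd}_t$. A second updates $\mathit{St}(X)$ and $\mathit{Obs}(X)$, given $\mathit{Cmd}_t$ and $\mathit{Ctl}_t$. By default, both copy the previous values with weight $1$. If the control is *off*, the default always applies. Otherwise, the commands deviate from it as follows. Permitted transitions have weight $1$ unless stated otherwise, and all others have weight $0$.

| Command | Control | Each individual |
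|---|---|---|
| next | weight $0$ if waiting; otherwise becomes waiting | the first entry of $\mathit{St}_t$ is the last entry of $\mathit{St}_{t-1}$; the other entries and $\mathit{Obs}_t$ are arbitrary |
| term | waiting stays waiting or becomes active; active becomes done | |
| double | weight $2$ if active | |
| double$_\theta$, $\theta\in\Theta$ | | weight $2$ if active and $(\mathit{St},\mathit{Obs})=\theta$ |
| negate | the sign flips if active | |
| stop | weight $0$ if waiting | |

*The evidence.* At time $0$, observe $\mathit{St}_0(i)=(s_i,0,s_i)$, $\mathit{Obs}_0(i)=1$, and an arbitrary command. Then, for $j=1,\dots,L$, observe the following.

- First observe the command next. At the same time step, observe $\mathit{Obs}=1$ on $O_j$.
- For each term (2) of link $j$, observe the command term, then $e$ commands double, then $d_\theta$ commands double$_\theta$ for each $\theta$, and then negate if the term is negative.

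Finish with stop at time $T$. This evidence has the pattern of the chain.

Exactly one world of non-zero weight is consistent with the evidence and has the control *off*. Its weight is $1$. Every other such world chooses the states $x_{i,j}$, the bits $b$ and $o$ for each individual and link, and exactly one active term per link. Its weight times its final sign is the product of the chosen terms. Summing over the terms, the bits, and the states gives

$$
\frac{\Pr(\text{final sign }+\mid\text{evidence})-\Pr(\text{final sign }-\mid\text{evidence})}{\Pr(\mathit{Ctl}_T=\textit{off}\mid\text{evidence})}=Z\prod_j\kappa_j .
$$

The filtering query for $\mathit{Ctl}_T$ determines the left-hand side. ∎

### 5.2 Wide Patterns Realise Every Matrix

**Definition 3.** Let $\Gamma(P)$ have vertex set $V$ and adjacency matrix $W$, and let $\Lambda$ be a finite set of *channels*. For matrices $K_v\in\mathbb Q^{\Lambda\times\Lambda}$, $v\in V$, put $\mathbf K=\bigoplus_vK_v$ and $\mathbf W=W\otimes I_\Lambda$. Both are indexed by $V\times\Lambda$. We call $\mathbf K$ a *wiring* if $I-\mathbf K\mathbf W$ is invertible. Its *transfer matrix* is

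$$
\mathbf R=\mathbf W(I-\mathbf K\mathbf W)^{-1}.
$$

Intuitively, $\mathbf R$ sums over walks in the evidence graph, and $K_v$ weights the changes of channel at $v$. The point of the next lemma is that the number of channels does not depend on $k$.

**Lemma 5.** *For every $k$, each pattern of sufficiently large width has $k$-element sets of links $J_1,J_2$ with the following property. For every $M\in\mathbb Q^{J_1\times J_2}$, some wiring with channels $[4]$ satisfies*

$$
\mathbf R\bigl[J_1\times\{1\},\,J_2\times\{4\}\bigr]=M .
$$

*Proof.* *A circle graph.* Let $r=2k$. In each of two disjoint parts of a circle, take a strictly decreasing sequence of $r$ nested arcs. Let $a_1,\dots,a_r$ and $b_1,\dots,b_r$ be the chords that cut off these arcs. For $i',j'\in[r]$, let the chord $c_{i'j'}$ join a point in exactly $i'$ arcs of the first sequence to a point in exactly $j'$ arcs of the second.

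In the resulting circle graph $\Omega_r$, the chord $c_{i'j'}$ is adjacent to $a_i$ if and only if $i\le i'$, and to $b_j$ if and only if $j\le j'$. By the grid theorem, local complementations turn $\Gamma(P)$ into a graph that has $\Omega_r$ as an induced subgraph. Let $W'$ be its adjacency matrix, and identify the chords with vertices in $V$.

*A formula over $\mathbb F_2$.* We use Bouchet's description of local complementation [2]. Let $\xi=We_v$, where $e_v$ is the unit vector of $v$. Complementing at $v$ replaces $W$ by $W^v=W+\xi\xi^\top+\operatorname{diag}(\xi)$. Consider the map

$$
(x,y)\mapsto\bigl(x+y_ve_v,\ y+\operatorname{diag}(\xi)x\bigr).
$$

As $\xi_v=0$, it acts by an invertible linear map on each coordinate pair $(x_u,y_u)$. Moreover,

$$
W^v\bigl(x+(\xi^\top x)e_v\bigr)=Wx+\operatorname{diag}(\xi)x .
$$

So it maps the space $\{(x,Wx)\}$ bijectively onto $\{(x,W^vx)\}$. A composition of such maps has the form $(x,y)\mapsto(D_2x+D_1y,\,D_4x+D_3y)$ with diagonal $D_1,\dots,D_4$. Hence, $D_1W+D_2$ is invertible over $\mathbb F_2$, and

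$$
W'=(D_3W+D_4)(D_1W+D_2)^{-1}.
$$

*Passing to the rationals.* Regard $W,D_1,D_3,D_4$ as integer matrices with entries $0$ and $1$. Represent the diagonal entries of $D_2$ by $1$ and $2$, so that $D_2$ is invertible over $\mathbb Q$. The determinant of $D_1W+D_2$ is odd. The rational matrix $\tilde R=(D_3W+D_4)(D_1W+D_2)^{-1}$ therefore has odd denominators and reduces to $W'$ modulo $2$. The $r^2\times r^2$ matrix

$$
\bigl(\tilde R_{a_i,c_{i'j'}}\,\tilde R_{c_{i'j'},b_j}\bigr)_{(i,j),(i',j')}\tag{3}
$$

reduces to $([i\le i'][j\le j'])$, which has determinant $1$. Thus, (3) is invertible over $\mathbb Q$.

Put $K=-D_2^{-1}D_1$ and $R=W(I-KW)^{-1}$. The inverse exists because $D_1W+D_2=D_2(I-KW)$. Using $(I-KW)^{-1}=I+KR$, we obtain

$$
\tilde R=(D_3+D_4K)\,R\,D_2^{-1}+D_4D_2^{-1}.
$$

Off the diagonal, $\tilde R$ arises from $R$ by scaling rows and columns. So (3) arises by scaling rows and columns from the same matrix with $R$ in place of $\tilde R$, and that matrix is invertible as well.

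Let $A=\{a_1,\dots,a_r\}$ and $B=\{b_1,\dots,b_r\}$. We have shown:

$$
(R\Delta R)[A,B]\ \text{ ranges over all of }\mathbb Q^{A\times B}\text{ as }\Delta\text{ ranges over the rational diagonal matrices.}\tag{4}
$$

*Reaching links.* By (4), the rows of $R$ indexed by $A$ are linearly independent over $\mathbb Q$, and hence so are those of $W$. As $|A|=2k$, the set $A$ contains $k$ traces or $k+1$ links.

- The rows of $k$ traces are independent and supported on links.
- Among $k+1$ links, $k$ have successors. These links and their successors give a triangular submatrix with unit diagonal.

In either case, there are a $k$-set $A'\subseteq A$ and a $k$-set $J_1$ of links such that $W[J_1,A']$ is invertible. Since $R=(I-WK)^{-1}W$, the same argument gives $B'\subseteq B$ and $J_2$ such that $W[B',J_2]$ is invertible.

Let $1_{A'}$ and $1_{B'}$ be the diagonal indicator matrices. By (4), we can choose $\Delta$ such that

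$$
(W\,1_{A'}\,R\,\Delta\,R\,1_{B'}\,W)[J_1,J_2]=M.\tag{5}
$$

*The wiring.* Arrange matrices in $4\times4$ blocks by channel. Let $\mathbf K=\mathbf K_0+\mathbf N$, where $\mathbf K_0=\operatorname{diag}(0,K,K,0)$, and the only non-zero blocks of $\mathbf N$ are $1_{A'},\Delta,1_{B'}$ on the superdiagonal. All blocks are diagonal matrices, so $\mathbf K$ has the form $\bigoplus_vK_v$.

With $\mathbf R_0=\operatorname{diag}(W,R,R,W)$, we have $I-\mathbf K\mathbf W=(I-\mathbf N\mathbf R_0)(I-\mathbf K_0\mathbf W)$ and $(\mathbf N\mathbf R_0)^4=0$. Hence, $\mathbf K$ is a wiring, and $\mathbf R=\mathbf R_0\sum_{\ell=0}^3(\mathbf N\mathbf R_0)^\ell$. Its block $(1,4)$ is the product in (5). ∎

The proof is effective. One can test for the vertex-minor $\Omega_{2k}$ by exhaustive search, and the remaining steps are linear algebra.

### 5.3 Sending Counts through a Wiring

A *port* is a pair of a link and a channel. Let $\Pi=[L]\times\Lambda$ be the set of ports, and take vectors of variables $u,v$ indexed by $\Pi$. Given a wiring and tables $g_j:\{0,\dots,N\}^\Lambda\times\{0,\dots,N\}^\Lambda\to\mathbb Q$, define

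$$
\Phi=\sum_{\alpha,\beta\in\{0,\dots,N\}^\Pi}\ \Bigl(\prod_{j=1}^Lg_j(\alpha_j,\beta_j)\Bigr)\,[u^\alpha v^\beta]\exp\bigl(u^\top\mathbf R[\Pi,\Pi]\,v\bigr).\tag{6}
$$

Here, $\alpha_j$ and $\beta_j$ are the parts of $\alpha$ and $\beta$ at link $j$, and $[u^\alpha v^\beta]$ extracts a coefficient.

**Lemma 6.** *For every $\Lambda$, there is a finite $Q$ such that $\Phi$ can be computed with an oracle for the values of counting chains over $Q$ with pattern $P$. The running time is a computable function of $(P,\mathbf K)$ times a polynomial in the size of the tables $g_j$. The degree of this polynomial depends only on $\Lambda$.*

*Proof.* *Eliminating the traces.* Let $\mathbf K_\Pi=\mathbf K[\Pi,\Pi]$. Define a matrix on the ports by

$$
\mathbf H_{(j,\lambda),(j',\lambda')}=[\,|j-j'|=1\,][\lambda=\lambda']+\sum_{S\in\mathcal S}[j\in S][j'\in S]\,K_S(\lambda,\lambda').\tag{7}
$$

No two traces are adjacent. So the trace block of $I-\mathbf K\mathbf W$ is the identity, and its Schur complement is $I-\mathbf K_\Pi\mathbf H$. The latter matrix is therefore invertible, and block inversion gives

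$$
\mathbf R[\Pi,\Pi]=\mathbf H(I-\mathbf K_\Pi\mathbf H)^{-1}.\tag{8}
$$

*Tokens.* A *token* has two ends, a tail and a head. Each end is placed at a port and is either *open* or *closed*. For a tuple $\omega$ of tokens and a link $j$, let $\alpha_j,\beta_j,\gamma_j,\delta_j\in\mathbb N^\Lambda$ count, per channel, the open tails, open heads, closed heads, and closed tails at $j$.

Let $\operatorname{per}_j(\gamma_j,\delta_j)$ be the total weight of all bijections from the closed heads at $j$ to the closed tails at $j$. In a bijection, matching a head in channel $\lambda$ with a tail in channel $\lambda'$ contributes the factor $K_j(\lambda,\lambda')$. Explicitly,

$$
\operatorname{per}_j(\gamma,\delta)=\Bigl(\prod_\lambda\delta_\lambda!\Bigr)\,[y^\delta]\prod_\lambda\Bigl(\sum_{\lambda'}K_j(\lambda,\lambda')y_{\lambda'}\Bigr)^{\gamma_\lambda},
$$

which can be computed in polynomial time for fixed $\Lambda$. Extend $g_j$ by zero, and put

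$$
\psi(\omega)=\prod_jg_j(\alpha_j,\beta_j)\operatorname{per}_j(\gamma_j,\delta_j),\qquad
\varphi_d=\frac1{d!}\sum_{\omega=(\omega_1,\dots,\omega_d)}\psi(\omega)\prod_{\ell=1}^d\mathbf H_{\operatorname{tail}(\omega_\ell),\operatorname{head}(\omega_\ell)} .
$$

*Computing $\varphi_d$.* Equation (7) writes $\mathbf H=\sum_\tau c_\tau\mathbf H^\tau$ with $0/1$ matrices $\mathbf H^\tau$. There is one *path type* $\tau$ with $c_\tau=1$. There is also one type $\tau=(S,\lambda,\lambda')$ for each trace and pair of channels, with $c_\tau=K_S(\lambda,\lambda')$. Let $D$ be a positive common denominator of the $c_\tau$.

For integers $m,z\ge0$, we build a counting chain with $mD|c_\tau|$ individuals of each type $\tau$. An individual of type $(S,\lambda,\lambda')$ has trace $S$, and its initial state records $\lambda$, $\lambda'$, and the sign of $c_\tau$. Individuals of the path type have their own initial state and an arbitrary trace in $\mathcal S$. We add one permanently idle individual for each trace, so that the pattern is exactly $P$.

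Each individual of type $\tau$ either stays idle or acts as one token whose ports have entry $1$ in $\mathbf H^\tau$. A state set depending only on $\Lambda$ enforces this. Besides the initial information, the state after link $j$ records for each end whether it is unplaced, was placed earlier, or is placed at $j$. In the last case, it also records the channel and whether the end is open. The tables enforce three rules.

- An individual $i$ of type $(S,\lambda,\lambda')$ may place an end at $j$ only if $i\in O_j$. It uses $\lambda$ for the tail and $\lambda'$ for the head.
- An individual of the path type places its ends at consecutive links, in the same channel.
- After the last link, an individual has placed both ends or neither.

The ends may be placed in either order. Each permitted token then corresponds to exactly one state sequence. The table of link $j$ also contributes $g_j(\alpha_j,\beta_j)\operatorname{per}_j(\gamma_j,\delta_j)$, and a factor $z\operatorname{sign}(c_\tau)$ for each tail placed at $j$. All of these are functions of the histogram.

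The value of the chain is a polynomial in $z$ of degree at most $n$. Its coefficient of $z^d$ is

$$
\frac1{d!}\sum_{\tau_1,\dots,\tau_d}N_m(\tau_1,\dots,\tau_d)\sum_\omega\psi(\omega)\prod_{\ell=1}^d\operatorname{sign}(c_{\tau_\ell})\,\mathbf H^{\tau_\ell}_{\operatorname{tail}(\omega_\ell),\operatorname{head}(\omega_\ell)},
$$

where $N_m$ counts the tuples of distinct individuals of the given types. The number $N_m$ is a product of falling factorials. It is thus a polynomial in $m$ of degree at most $d$, in which $m^d$ has coefficient $D^d\prod_\ell|c_{\tau_\ell}|$. Hence, the coefficient of $z^dm^d$ is $D^d\varphi_d$.

We obtain it by interpolation, first in $z$ and then over $m=0,\dots,d$. The chains involved have at most $|\mathcal S|+dD\sum_\tau|c_\tau|$ individuals.

*Recovering $\Phi$.* We use a decomposition into paths and cycles, as in the combinatorial treatment of MacMahon's master theorem [7]. Expand each $\operatorname{per}_j$ into its bijections. These join the tokens into cycles and into paths that lead from an open tail to an open head. Mark an open tail at port $p$ by $u_p$, and an open head by $v_p$.

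On $\ell$ labelled tokens, the paths have total weight $\ell!\,u^\top\mathbf H(\mathbf K_\Pi\mathbf H)^{\ell-1}v$. The cycles have total weight $(\ell-1)!\operatorname{tr}((\mathbf K_\Pi\mathbf H)^\ell)$. By the exponential formula, the exponential generating function of all joined configurations is

$$
\exp\Bigl(\sum_{\ell\ge1}\frac{z^\ell}{\ell}\operatorname{tr}\bigl((\mathbf K_\Pi\mathbf H)^\ell\bigr)+u^\top R(z)v\Bigr)=\frac{\exp(u^\top R(z)v)}{\chi(z)},
$$

where $R(z)=z\mathbf H(I-z\mathbf K_\Pi\mathbf H)^{-1}$ and $\chi(z)=\det(I-z\mathbf K_\Pi\mathbf H)$. Therefore, as formal power series,

$$
\sum_{d\ge0}\varphi_dz^d=\Phi(z)/\chi(z),
$$

where $\Phi(z)$ is (6) with $R(z)$ in place of $\mathbf R[\Pi,\Pi]$.

Let $\nu=|\Pi|$. Then $\Phi(z)$ is a polynomial of degree at most $\nu N$ in the entries of $R(z)$. Both $\chi(z)$ and the entries of $\chi(z)R(z)$ are polynomials in $z$ of degree at most $\nu$. Hence,

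$$
\chi(z)^{\nu N+1}\sum_{d\ge0}\varphi_dz^d=\chi(z)^{\nu N}\Phi(z)
$$

is a polynomial of degree at most $\nu^2N$, and we can compute it from $\varphi_0,\dots,\varphi_{\nu^2N}$. We know that $\chi(1)\ne0$, and (8) gives $\Phi(1)=\Phi$. Evaluating the polynomial at $z=1$ thus yields $\Phi$. ∎

### 5.4 Hardness for Unbounded Width

*Proof of Theorem 1, part 2.* Take $\Lambda=[3]\times[4]$, the set $Q$ of Lemma 6, and $G^*=G_Q$ from Lemma 4. None of these depends on $\mathcal C$ or on $k$.

Given a simple graph on $[N]$ and $k\ge3$, we build a bipartite network whose edges carry values in $[N]$.

- For distinct $a,b\in[k]$, a left node $\ell_{ab}$ requires all its edges to carry the same value.
- For each $a$ and consecutive elements $b,b'$ of $[k]\setminus\{a\}$, a right node is joined to $\ell_{ab}$ and $\ell_{ab'}$. It requires equal values.
- For $a<b$, a right node is joined to $\ell_{ab}$ and $\ell_{ba}$. It requires values that are adjacent in the given graph.

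The number of valid edge labellings is $k!$ times the number of $k$-cliques. The network has at most $2k^2$ nodes on each side and maximum degree at most three. By König's edge-colouring theorem, its edges split into three matchings.

Enumerate $\mathcal C$ until a pattern $P$ appears whose evidence graph has the vertex-minor $\Omega_{4k^2}$. By the grid theorem, the search ends. The proof of Lemma 5 gives sets $J_1,J_2$ of $2k^2$ links each. Identify the left nodes with distinct elements of $J_1$, and the right nodes with distinct elements of $J_2$.

For each colour $c\in[3]$, take a wiring on the channels $\{c\}\times[4]$ that realises the $0/1$ matrix of the $c$-th matching. Let $\mathbf K$ be the direct sum of the three wirings. The pair $(P,\mathbf K)$ is computable from $k$ alone.

A network edge $e$ of colour $c$ from $j\in J_1$ to $j'\in J_2$ has the variables $u_e=u_{(j,(c,1))}$ and $v_e=v_{(j',(c,4))}$. Distinct edges have distinct variables. Setting all other variables to zero turns the exponential in (6) into

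$$
\prod_e\exp(u_ev_e)=\prod_e\sum_{x\ge0}\frac{(u_ev_e)^x}{x!}.
$$

Define $g_j(\alpha_j,\beta_j)$ to be zero unless the following conditions hold at link $j$:

- the exponents of all edge variables lie in $[N]$,
- all other exponents are zero,
- $\alpha_j$ meets the requirement of the left node at $j$, if there is one, and
- $\beta_j$ meets the requirement of the right node at $j$, if there is one.

If they hold, let $g_j(\alpha_j,\beta_j)=\prod_\lambda\alpha_{j,\lambda}!$. These factorials cancel the denominators above, so $\Phi$ is the number of valid edge labellings.

Lemma 6 computes $\Phi$ in time $f(k)N^{O(1)}$ from counting chains over $Q$ with pattern $P$. Lemma 4 turns each chain into a filtering query of $\mathrm{Inf}(G^*,\mathcal C)$. ∎

Already the second observation of an individual can make the difference.

**Corollary 7.** *If each individual occurs in at most one evidence parfactor after time $0$, exact inference is polynomial for every model in $TFO^2\cup\mathcal M^{1prv}$. If each may occur in two, filtering in $G^*$ is #P-hard.*

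*Proof.* In the first case, the evidence graph is a forest and has rank-width at most one.

For the second case, we reduce from counting perfect matchings, which is #P-hard [20]. Take one individual per edge of the given graph and one link per vertex $j$, with $O_j$ the set of edges at $j$. At the first link, each individual chooses a bit, which it then keeps. Link $j$ requires exactly one individual in $O_j$ to have bit $1$. This chain needs only three states, which we take from $Q$, and its value is the number of perfect matchings. Apply Lemma 4. ∎

### 5.5 Comparison with LDJT and Static Conditioning

LDJT splits groups of individuals on evidence and carries the splits forward [11]. If only $g$ traces occur, the width is at most $g+1$, as we can order the traces first and the links chronologically. Evidence with a bounded number of groups is thus a special case of Theorem 1. In Examples 1 and 2, the splits can separate all individuals, while Theorem 3 remains polynomial for a fixed number of waves and for arbitrary onset times.

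The price is that our algorithm keeps the whole evidence and may recompute from scratch at each time step. Its running time also has degree $2^{O(w)}$ in $n$, with a constant that depends on the model.

The static results on binary evidence [14, 22] do not give Theorem 1 by treating time steps as individuals. An inter-slice parfactor then mentions up to two individuals and two time steps, which leaves the two-variable fragment. Moreover, the evidence of Example 2 has unbounded Boolean rank and unbounded treewidth.

## 6 Conclusion

We characterise liftable unary evidence for exact temporal inference. For every fixed model in $TFO^2\cup\mathcal M^{1prv}$, bounded rank-width of the evidence graph gives polynomial time in the domain size and the number of time steps. Unless FPT = #W[1], no recursively enumerable class of patterns of unbounded width has this property. Distinct observation histories therefore do not force an approximation, provided that the evidence has a decomposition of small width, which need not follow the order of time.

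The lower bound concerns one model with deterministic potentials, and particular models can be easier. Classifying those models is open. So are the corresponding questions for temporal evidence on binary PRVs and for approximate inference.
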